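# Simple Clock Auctions with limited eligibility: one non-substitutes bidder can make the limit value undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Simple Clock Auction (SCA) in which a perfectly informed player faces several straightforward bidders, and the size of the player's first bid caps all later bids. If the opponents' valuations are ordinary substitutes, the optimal payoff converges, as a uniform price increment tends to zero, to a piecewise linear function of the starting price. We show that this condition is sharp. Take any rational valuation that violates it, and any effectively closed set $Z\subseteq[0,1]^r$. By adding categories of items, we build an auction in which one opponent has this valuation and all others have unit demand. For a prescribed first bid, the limit value exists on an affine cube of starting prices, is at most $1$, and equals $1$ exactly on $Z$. Hence the limit value need not be piecewise linear, and comparing it exactly with $1$ is undecidable, even for a fixed auction. We also give a direct proof of the result for substitutes, together with an example showing that their continuous-time price trajectories need not be unique.

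## I. Introduction

### A. Context

In a Simple Clock Auction, bidders announce quantities at posted prices, and the price of every over-demanded category rises by an increment $\epsilon$. An *eligibility rule* forbids a bidder to increase the total quantity requested. The format is used to sell radio spectrum, and an operator who has estimated its competitors' valuations wants to know what it can gain against them.

Zeroual, Akian, Bechler, Chardy and Gaubert [1] studied this question for opponents who bid straightforwardly and regard the goods as *ordinary substitutes*. They showed that a constant bid is optimal. They then described the limit of the optimal payoff as $\epsilon\to0$ by a piecewise linear function, with the aim of solving the bidding problem independently of the increment. They contrasted this with general piecewise constant dynamics, for which reachability is undecidable.

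Spectrum licenses, however, are often complements [4]. One might hope that a piecewise linear description survives when the complementarities are few and simple, since prices only increase and the auction stops in bounded time. We show that, with limited eligibility, it can fail because of a single opponent, whatever the complementarity is.

### B. Contributions

We work in the multi-player model of [1, Sec. II-A], with rational valuations and a uniform increment. We write $W_\epsilon(k,p)$ for the optimal payoff with starting price $p$ and first bid $k$, and $W_0(k,p)$ for its limit as $\epsilon\to0$.

Our main result is Theorem 4. Let $v_0$ be *any* valuation that is not ordinary substitutes. Let $Z\subseteq[0,1]^r$ be *any* effectively closed set, such as a disc or the Cantor set. We construct an auction with one opponent of valuation $v_0$, all other opponents and the player having unit demand. We also construct a first bid $k$ and an affine family of starting prices $p(\theta)$ such that the limit value exists and

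$$W_0(k,p(\theta))\le 1,\qquad\text{with equality if and only if }\theta\in Z.$$

The categories, the supplies and the number of bidders depend on $v_0$ and $Z$. The construction uses the cap on eligibility imposed by $k$.

It follows that, in one fixed auction, no algorithm decides from $p$ whether $W_0(k,p)\ge1$ (Corollary 5). We also obtain an exact characterization (Corollary 6). Consider a class of valuations that contains the unit-demand ones and is closed under adding worthless items. Then three properties are equivalent: the class consists of ordinary substitutes, all its limit values exist and are piecewise linear, and the comparison of its limit values with $1$ is decidable.

The positive half of this characterization is essentially the conclusion of [1]. The argument there uses uniqueness of Filippov trajectories, which can fail (Example 1). We therefore give a short proof that does not need it (Theorem 1).

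The difficulty in the negative half is that the only complementary bidder may change its demand just once, so it cannot serve as a reusable logical gate. We use it only as a stopwatch, and the computation comes from the eligibility rule. The prices that the player can raise in one round satisfy a knapsack constraint, whose coefficients are perturbed by the unit-demand bidders. We arrange that the player can avoid wasting a positive fraction of the eligibility only by simulating a non-halting computation.

### C. Related work

The closest work is [1], which followed the study of a single category in [2]. Substitutes conditions go back to Kelso and Crawford [5]; see [7] for multiple units and [8] for their tropical geometry. Gul and Stacchetti [6] showed that one bidder violating gross substitutes, together with unit-demand bidders, can destroy the existence of a Walrasian equilibrium; see also [3]. Corollary 6 has the form of these maximal domain theorems, but concerns the geometry and decidability of optimal bidding. We are not aware of an earlier undecidability result for this bidding problem.

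Simulations of machines by piecewise affine maps and piecewise constant vector fields are classical [10], [11]. So is the use of cones to perform infinitely many steps in bounded time [12], [13]. Section IV adapts these two ideas to coordinatewise monotone paths. Undecidability is also known for the joint spectral radius of tropical matrices [14] and for replicator dynamics [15]. In Section V, the encoding of constraints in the digits of a knapsack goes back to Karp [16], and the way we keep several prices in step is a form of scheduling by edge reversal [17].

### D. Notation

We write $[n]=\{1,\dots,n\}$, and $\#S$ for the cardinality of $S$. Inequalities between vectors, the ceiling $\lceil x\rceil$ and the positive part $[x]_+$ are taken coordinatewise. We set $|x|=\sum_jx_j$ and $x(S)=\sum_{j\in S}x_j$. The unit vectors are $e_j$, and $e_S=\sum_{j\in S}e_j$.

A set is *semilinear* if it is a finite union of sets defined by finitely many weak or strict affine inequalities. A function is semilinear, or piecewise linear, if its graph is. Semilinear sets are closed under Boolean operations and projections [18]. For rational data these operations are effective, by Fourier–Motzkin elimination.

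## II. Multidimensional clock auction

### A. Valuations and demands

There are $M$ categories, with supplies $m\in\mathbb Z_{>0}^M$. The set of bundles is $\mathcal M=\prod_j\{0,\dots,m_j\}$. A *valuation* is a nondecreasing map $v:\mathcal M\to\mathbb Q$ with $v(0)=0$.

At a price $p\in\mathbb R^M_{\ge0}$, a *straightforward bidder* requests a maximizer $\mathcal D^v(p)$ of $v(\delta)-\langle\delta,p\rangle$. The maximizer is unique outside a polyhedral hypersurface $\mathcal T^v$, the *indifference locus*. On $\mathcal T^v$ we select the lexicographically smallest maximizer, which extends the rule of [2]. Equivalently, with $\xi_\eta=(\eta,\eta^2,\dots,\eta^M)$,

$$\mathcal D^v(p)\text{ is the unique maximizer at }p+\xi_\eta\text{ for all small }\eta>0.\tag{1}$$

**Definition 1.** A valuation $v$ is *(ordinary) substitutes* if, for all $p\le\hat p$ outside $\mathcal T^v$, the equality $p_j=\hat p_j$ implies $\mathcal D^v_j(p)\le\mathcal D^v_j(\hat p)$.

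By (1), the implication then holds at all prices. A valuation has *unit demand* if it has the form $v(\delta)=\max_j\alpha_j\mathbb 1_{\delta_j\ge1}$ with $\alpha\ge0$. Such valuations are substitutes.

An *extension* of a valuation is obtained by adding categories or increasing supplies, the new items being worthless to the bidder. It has the same demand as the original valuation.

### B. Auction mechanism and value

The *player* has valuation $w$. The *opponents* are finitely many straightforward bidders, and $\mathcal D(p)$ is the sum of their demands. As in [2], this sum may exceed the supply.

Suppose that the player bids $k\in\mathcal M$ at price $p$. If $k+\mathcal D(p)\le m$, the auction stops and the player earns $w(k)-\langle k,p\rangle$. Otherwise, $p_j$ rises by $\epsilon$ for each $j$ such that $k_j+\mathcal D_j(p)>m_j$, and another round is played. A price can rise only if some opponent requests that category, so the number of rounds is bounded.

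**Definition 2.** The *value* $W_\epsilon(k,p)$ is the largest payoff obtainable from the starting price $p$ with bids $k^0,k^1,\dots$ such that $k^0=k$ and $|k^0|\ge|k^1|\ge\cdots$. The *limit value* is $W_0(k,p)=\lim_{\epsilon\to0}W_\epsilon(k,p)$, when this limit exists.

In [1], the price grid is assumed to avoid ties. For fixed $\epsilon$, only finitely many prices are reachable. By (1), our $W_\epsilon(k,p)$ is therefore the limit as $\eta\to0$ of the tie-free values $W_\epsilon(k,p+\xi_\eta)$.

## III. Limit value under ordinary substitutes

For $l\in\mathcal M$, let $P_l(p)$ be the coordinatewise infimum of the nonempty set $\{q\ge p:\ l+\mathcal D(q)\le m\}$.

**Theorem 1** (compare [1, Thm. 12, Cor. 13]). *Suppose that all opponents have substitutes valuations. Then $W_0(k,p)$ exists. It equals $w(k)-\langle k,p\rangle$ if $k+\mathcal D(p)\le m$, and otherwise*

$$W_0(k,p)=\max_{l\in\mathcal M,\ |l|\le|k|}\ w(l)-\langle l,P_l(p)\rangle .\tag{2}$$

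*The function $W_0(k,\cdot)$ is semilinear, and a description of it can be computed from the auction.*

*Proof.* The first case is immediate. In the second, a play that ends with the bid $l$ ends at a price at least $P_l(p)$. Thus $W_\epsilon(k,p)$ is at most the right-hand side of (2).

For the converse we use the monotonicity argument of [1, Prop. 4]. Let the player bid $k$ once and $l$ afterwards. Fix $q\ge p$ with $l+\mathcal D(q)\le m$, and a small $\eta>0$. By (1), for small $\epsilon$ there is a point $\hat q\in p+\epsilon\mathbb Z_{>0}^M$, within $\epsilon$ of $q+\xi_\eta$ in each coordinate, such that $\mathcal D(\hat q)=\mathcal D(q)$.

After the first round, the price is at most $\hat q$. Whenever the current price $p'\le\hat q$ satisfies $p'_j=\hat q_j$, we have

$$l_j+\mathcal D_j(p')\le l_j+\mathcal D_j(\hat q)\le m_j,$$

so $p'_j$ does not rise. The final price is therefore at most $\hat q$. Let $\epsilon\to0$, then $\eta\to0$, and take the infimum over $q$ in each coordinate. The upper limit of the final price is at most $P_l(p)$, which proves (2).

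Finally, $\mathcal D$ is semilinear, and the graphs of $P_l$ and $W_0(k,\cdot)$ are defined from it by first-order linear formulas. $\square$

The following example explains why we did not go through continuous-time trajectories.

**Example 1.** Let $m=k=(1,2,1)$. Let a single opponent have the assignment valuation on $\mathcal M$ generated by the following unit-demand bidders. One values category 1 or 2 at $1$, and another values category 2 or 3 at $2$. Four more, one per item, have small distinct values for the category of that item; they ensure that every bundle is the unique demand at some price. This valuation is substitutes.

Around every diagonal point close to $(\frac12,\frac12,\frac12)$, the demand takes the values $(0,2,0)$, $(1,0,1)$, $(1,1,0)$ and $(0,1,1)$. The corresponding price velocities are

$$(0,1,0),\quad(1,0,1),\quad(1,1,0),\quad(0,1,1).$$

The first two average to $\frac12(1,1,1)$, and the last three average to $\frac23(1,1,1)$. Motion along the diagonal at either speed is thus a Filippov solution, contrary to [1, Thm. 10]. The four bundles form a parallelogram, a case omitted in [1, Cor. 9].

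## IV. Descents in polyhedral cones

We first encode computations by paths along which every coordinate decreases. These coordinates will later measure how much certain prices still have to rise.

**Definition 3.** A set $Z\subseteq[0,1]^r$ is *effectively closed* if $Z=[0,1]^r\setminus\bigcup_{i\ge1}O_i$ for a computable sequence of open rational boxes $O_i\subset\mathbb R^r$, possibly empty.

**Definition 4.** Let $K_1,\dots,K_d$ be closed subsets of $\mathbb R^d$.

- A *staircase* is a finite polygonal path with rational vertices, each segment of which has direction $-e_s$ for some $s$ and lies in the corresponding $K_s$.
- A *descent* is a continuous nonincreasing path $y:[0,T]\to\mathbb R^d_{\ge0}$ with $y(T)=0$, such that each $y_s$ is locally constant on $\{t:y(t)\notin K_s\}$.

**Proposition 2.** *Let $Z\subseteq[0,1]^r$ be effectively closed. There exist sets $K_1,\dots,K_d\subseteq\mathbb R^d$, each a finite union of closed rational polyhedral cones, and an injective rational affine map $q:[0,1]^r\to\mathbb R^d_{>0}$ with $|q(\theta)|$ constant, such that:*

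*(i) If $\theta\in Z$ and $0<\eta<1$, there is a staircase from a point $q'$ with $(1-\eta)q(\theta)\le q'<q(\theta)$ to a point $q''\ge0$ with $|q''|\le\eta$.*

*(ii) If there is a descent starting at $q(\theta)$, then $\theta\in Z$.*

*These properties persist when $q$ is multiplied by a positive rational number.*

*Proof.* **The machine.** Consider the following procedure. At step $i$, it reads one more binary digit of each coordinate of $\theta$. It halts if the closed dyadic cube specified by the digits read so far lies in one of $O_1,\dots,O_i$. Whichever binary expansions are supplied, it halts if and only if $\theta\notin Z$. Counter machines simulate Turing machines [9], so the procedure can be run by a counter machine with an additional instruction that reads a digit. We let the program begin with two idle instructions.

Encode a configuration as a point $u\in[0,1]^n$. Its coordinates are a rational code for the current instruction, the number $2^{-c}$ for each counter of value $c$, and the unread tails $\zeta_1,\dots,\zeta_r$ of the expansions. Besides updating the code, the instructions act as follows.

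- An increment halves a coordinate.
- A test either finds the coordinate equal to $1$, or finds it at most $\frac12$ and doubles it.
- A reading replaces $\zeta_j\le\frac12$ by $2\zeta_j$ (digit 0), or $\zeta_j\ge\frac12$ by $2\zeta_j-1$ (digit 1).

Halting configurations have no successor. The transition relation $\mathcal R\subseteq[0,1]^n\times[0,1]^n$ is thus a finite union of rational polytopes. There is an infinite $\mathcal R$-run from the initial configuration $u_0(\theta)$ if and only if $\theta\in Z$. The first three terms $u_0(\theta),u_1(\theta),u_2(\theta)$ of a run are forced, and they are injective affine functions of $\theta$.

**The cones.** Put $\iota(u)=(\mathbf 1+u,\ 2\cdot\mathbf 1-u)\in[1,2]^{2n}$, so that $|\iota(u)|=3n$. Define

$$\Gamma=\{(h\,\iota(u),\ \tfrac h2\,\iota(u')):\ h\ge0,\ (u,u')\in\mathcal R\}.$$

This is a finite union of closed rational polyhedral cones. If $(x,x')\in\Gamma$, then $x'\le x$ and $|x'|=|x|/2$. Call a sequence a *chain* if its consecutive pairs lie in $\Gamma$. The chains starting at $\iota(u_0(\theta))$ are exactly the sequences $x_i=2^{-i}\iota(u_i)$, where $(u_i)$ is a run.

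Let $d=6n$. We split $y\in\mathbb R^d$ into three *registers* $y^0,y^1,y^2\in\mathbb R^{2n}$, indexed modulo 3. For every coordinate $s$ of register $i$, let $K_s$ be the set

$$K^i=\{y:\ (y^{i+1},y^{i+2})\in\Gamma,\ \ 2|y^i|\ge|y^{i+2}|\}.$$

Set $q(\theta)=(x_0,x_1,x_2)$. The last assertion of the proposition holds because the sets $K^i$ are cones.

**Proof of (i).** Take an infinite chain $(x_i)$ beginning with $x_0,x_1,x_2$, and an integer $L$ with $2^{-L}|q(\theta)|\le\eta$. The chains with $L+3$ terms form a finite union of rational polyhedral cones, in which rational points are dense. Hence there is a rational chain $(x'_0,\dots,x'_{L+2})$ with $(1-\eta)x_i\le x'_i<x_i$ for all $i$.

Start at $q'=(x'_0,x'_1,x'_2)$. For $i=0,\dots,L-1$, lower register $i$ from $x'_i$ to $x'_{i+3}$, one coordinate at a time. During this stage the other two registers hold $x'_{i+1}$ and $x'_{i+2}$, so the path lies in $K^i$. The final point has sum $2^{-L}|q'|\le\eta$.

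**Proof of (ii).** Let $y$ be a descent from $q(\theta)$. Suppose that $x_0,\dots,x_{i+2}$ is a chain, and that at some time registers $i+1$ and $i+2$ hold $x_{i+1}$ and $x_{i+2}$. This is true for $i=0$. Let $t$ be the last time at which they hold these values. The values are nonzero, so $t<T$.

We claim that $(x_{i+2},y^i(t))\in\Gamma$. Otherwise $y(t)\notin K^{i+1}$, so $y^{i+1}=x_{i+1}$ on some interval $[t,t']$ with $t'>t$. At any time of this interval at which $y^{i+2}\ne x_{i+2}$, monotonicity gives

$$2|y^{i+2}|<2|x_{i+2}|=|y^{i+1}|.$$

At such a time $y\notin K^{i+2}$, and $y^{i+2}$ is locally constant. A continuous function that is locally constant wherever it differs from its initial value is constant. Thus $y^{i+2}=x_{i+2}$ on $[t,t']$, which contradicts the choice of $t$.

We may therefore set $x_{i+3}=y^i(t)$ and continue. This produces an infinite chain, so $\theta\in Z$. $\square$

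## V. Scheduling under an eligibility constraint

We now turn Proposition 2 into a minimum-time problem with a single knapsack constraint per round. The only state-dependent data will be comparisons between two coordinates, which unit-demand bidders can perform.

### A. Drivers, gauges and tokens

By distributivity, and after repeating terms if necessary, we can write

$$K_s=\bigcap_{i=1}^J\ \bigcup_{\ell\in\Lambda_{s,i}}\{y:\ell(y)\ge0\},\tag{3}$$

where each $\Lambda_{s,i}$ is a nonempty finite set of integer linear forms. Choose an integer $R$ such that $R-J$ exceeds the absolute value of all their coefficients.

The elements of $G=[d]\times[R]$ are called *drivers*. We introduce two indexed families of linear forms on $\mathbb R^G$, with coefficients in $\{-1,0,1\}$.

- The *link forms* are $z_{s,i}-z_{s,i+1}$, for $s\in[d]$ and $i<R$.
- There is a *test form* for each triple $(s,i,\ell)$ with $i\le J$ and $\ell\in\Lambda_{s,i}$. It has coefficient $1$ on $z_{s,i}$, and $0$ on every other $z_{s',i'}$ with $i'\le J$. Its remaining coefficients are chosen so that those in each row $s'$ add up to the coefficient of $y_{s'}$ in $\ell$.

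The choice of $R$ makes this possible. The test form of $(s,i,\ell)$ takes the value $\ell(y)$ whenever $z_{s',i'}=y_{s'}$ for all $s',i'$.

For each form $\phi$ in these families, we create two *gauges* $\phi^+$ and $\phi^-$. We add one more gauge $x_*$. Let $X$ be the set of gauges and let $I=G\cup X$. For a driver $g$, let $S_g\subseteq X$ consist of $x_*$, the gauges $\phi^+$ such that $\phi$ has coefficient $1$ on $g$, and the gauges $\phi^-$ such that $\phi$ has coefficient $-1$ on $g$. Define $\mathcal L:\mathbb R^d\to\mathbb R^I$ by

$$\mathcal Ly=\sum_{g=(s,i)\in G}y_s\,e_{\{g\}\cup S_g}.$$

A *state* is a vector $z\in\mathbb Z^I$. Forms are evaluated on its driver coordinates, and we put $\Delta_\phi(z)=z_{\phi^+}-z_{\phi^-}$.

Each form has a *token* and an *offset* $o_\phi\in\{0,1\}$. The token sits on $\phi^+$ if $\Delta_\phi(z)\ge o_\phi$, and on $\phi^-$ otherwise. Test tokens have mass $\mu_\phi=1$. Link tokens have mass $\mu_\phi=H$, where $H$ is one more than the number of test forms. Let $\lambda_j(z)$ be the mass sitting on $j\in I$; it is zero if $j$ is a driver.

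### B. Affordable sets

Give the gauges the weights $\omega_x=1,2,4,\dots$, with the largest weight for $x_*$. Put

$$C=2\omega(X)+1,\qquad \omega_g=C-\omega(S_g)\quad(g\in G).$$

For a driver $g=(s,i)$, put

$$\beta_g=H\cdot\#\{\text{link forms involving }g\}+\mathbb 1_{i\le J},$$

and put $\beta_x=0$ for gauges. Fix an integer $B>\beta(G)+\sum_\phi\mu_\phi$. The *eligibility* and the *costs* are

$$E=BC,\qquad c_j(z)=B\omega_j+\beta_j-\lambda_j(z)\ge1.$$

A set $S\subseteq I$ is *affordable* at $z$ if $\sum_{j\in S}c_j(z)\le E$. It is *light* if $\omega(S)<C$, and *full* if $\omega(S)=C$.

**Lemma 1.** *An affordable set is light or full, and contains at most one driver. Light sets, which include singletons, are always affordable. The full sets are the sets $\{g\}\cup S_g$. For $g=(s,i)$, this set is affordable if and only if both of the following hold:*

*(a) the token of every link form involving $g$ sits in $S_g$;*

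*(b) if $i\le J$, the token of at least one test form $\phi$ indexed by some $(s,i,\ell)$ sits on $\phi^+$.*

*Proof.* The cost of $S$ differs from $B\omega(S)$ by less than $B$. Moreover $C/2<\omega_g<C$ for every driver, and $\omega(X)<C$. This gives the first two assertions, and shows that a full set contains exactly one driver $g$. By uniqueness of binary expansions, its gauges are those of $S_g$.

The set $\{g\}\cup S_g$ is affordable if and only if the mass sitting in $S_g$ is at least $\beta_g$. All test tokens together weigh less than one link token, so (a) is necessary. If $i>J$, it is also sufficient. If $i\le J$, one more unit of mass is needed. In that case the test gauges in $S_g$ are exactly the gauges $\phi^+$ described in (b). $\square$

A *schedule* is a sequence of rounds $z\mapsto z-e_S$, where each $S$ is affordable at the current state. For $z\ge0$, let $N(z)$ be the least length of a schedule from $z$ to $0$. Lemma 1 gives

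$$\langle\omega,z\rangle/C\le N(z)\le|z|.\tag{4}$$

**Lemma 2.** *If a schedule of length $n$ leads from $z\ge0$ to a nonpositive state, then $N(z)\le n$.*

*Proof.* Replace each state $z'$ by $[z']_+$, and the set $S$ played there by $\{j\in S:z'_j\ge1\}$. A set that shrinks becomes light, hence affordable.

For a set that does not shrink, it suffices to check that a token sitting on a gauge $x$ with $z'_x\ge1$ still sits there at $[z']_+$. If the other gauge of the pair is nonnegative, nothing changes. Otherwise it becomes $0$. Then $\Delta_\phi\ge1\ge o_\phi$ if $x=\phi^+$, and $\Delta_\phi\le-1<o_\phi$ if $x=\phi^-$. $\square$

### C. Asymptotic length of schedules

Fix $\theta\in[0,1]^r$ and put

$$z^\epsilon=\lceil\mathcal Lq(\theta)/\epsilon\rceil,\qquad \tau_0=\langle\omega,\mathcal Lq(\theta)\rangle/C=R\,|q(\theta)|.$$

The number $\tau_0$ does not depend on $\theta$. Throughout this subsection, the offsets may depend on $\epsilon$ in an arbitrary way.

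To *rescale* a schedule from $z^\epsilon$ to $0$, we multiply round numbers and states by $\epsilon$, interpolate linearly, and extend by $0$. Every coordinate of the resulting path is nonincreasing and $1$-Lipschitz. By the Arzelà–Ascoli theorem, rescaled optimal schedules converge uniformly along subsequences.

**Lemma 3.** *The limit $\tau(\theta)=\lim_{\epsilon\to0}\epsilon N(z^\epsilon)$ exists.*

*Proof.* Let $\tau$ be the lower limit. Choose a sequence of increments $h\to0$ that realizes it, and along which rescaled optimal schedules converge to a path $z(t)$. Then $z(0)=\mathcal Lq(\theta)$ and $z(\tau)=0$. We cut these schedules into blocks that can be repeated at every finer scale.

Let $F(t)=\{\phi:\Delta_\phi(z(t))=0\}$. Call an interval $[t,t']\subseteq[0,\tau]$ *regular* if $F(t)=F(t')$ and no $\Delta_\phi\circ z$ with $\phi\notin F(t)$ vanishes on $[t,t']$. The map $F$ takes finitely many values, and a subset of $\mathbb R$ has only countably many points isolated on the right. So all but countably many $t$ are left endpoints of arbitrarily short regular intervals. Given $\eta>0$, Vitali's covering theorem provides finitely many disjoint regular intervals that cover $[0,\tau]$ up to measure $\eta$. We fix these intervals.

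For one such interval $[t,t']$, consider the corresponding part of the schedule with increment $h$. At both of its ends, $\Delta_\phi-o_\phi=o(1/h)$ for every $\phi\in F(t)$. By prepending and appending $o(1/h)$ singleton rounds, we obtain a *block* that starts and ends with $\Delta_\phi=o_\phi$ for all $\phi\in F(t)$. Its length and its total decrease are

$$\frac{t'-t+o(1)}h\qquad\text{and}\qquad\frac{z(t)-z(t')+o(1)}h .$$

For small $h$, each token outside $F(t)$ stays on one gauge throughout the block. Affordability depends only on the positions of the tokens. The same sequence of sets can therefore be played, with any offsets, from any state satisfying $\Delta_\phi=o_\phi$ for $\phi\in F(t)$, provided the other tokens stay on those gauges. It restores these equalities at its end.

For $\epsilon$ much smaller than $h$, we build a sequence of rounds from $z^\epsilon$ by traversing $[0,\tau]$ from left to right.

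- On each gap left by the chosen intervals, we use singletons to realize the decrease of $z/\epsilon$, rounded down.
- On each chosen interval $[t,t']$, we use singletons to obtain $\Delta_\phi=o_\phi$ for $\phi\in F(t)$. We then repeat the block $\lfloor h/\epsilon\rfloor$ times.

An induction over the finitely many intervals shows that, on each chosen interval, $\epsilon$ times the state stays within $\gamma(h)+O_h(\epsilon)$ of the chord from $z(t)$ to $z(t')$. Here $\gamma(h)\to0$ as $h\to0$. A bound of the same form holds for $\epsilon$ times the number of correcting singletons, and for $\epsilon$ times the norm of the final state.

Along such a chord, each $\Delta_\phi$ with $\phi\notin F(t)$ keeps its sign and is bounded away from zero. Hence, for $h$ small and then $\epsilon$ small, all the sets played are affordable. We finish with singletons until the state is nonpositive, and apply Lemma 2. This gives

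$$\limsup_{\epsilon\to0}\epsilon N(z^\epsilon)\le\tau+\eta\,\#I+o(1)\qquad(h\to0).$$

Let $h\to0$ and then $\eta\to0$. $\square$

**Proposition 3.** *We have $\tau_0\le\tau(\theta)\le|\mathcal Lq(\theta)|$. Moreover, $\tau(\theta)=\tau_0$ if and only if $\theta\in Z$.*

*Proof.* The two bounds follow from (4).

**Suppose that $\theta\in Z$.** Fix $\eta$, and take the staircase of Proposition 2(i). Let $n\le1/\epsilon$ be the largest multiple of the common denominator of its vertices. For $y\in\mathbb Z^d$, put

$$\hat z(y)=\mathcal Ly+\sum_\phi o_\phi e_{\phi^+}.$$

Every form has a coefficient equal to $1$, and $q'<q(\theta)$. Therefore $\hat z(nq')\le z^\epsilon$ for small $\epsilon$. We reach $\hat z(nq')$ with $O(\eta/\epsilon)$ singleton rounds.

The state $z=\hat z(y)$ satisfies $\Delta_\phi(z)-o_\phi=\phi(z)$ for all $\phi$, and full rounds preserve these identities. While they hold, the token of $\phi$ sits on $\phi^+$ exactly when $\phi(z)\ge0$.

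We claim that if $y\in K_s$, then the full sets of the drivers $(s,1),\dots,(s,R)$ can be played in this order from $\hat z(y)$. Just before $(s,i)$ is played,

$$z_{s,i-1}-z_{s,i}=-1\quad\text{and}\quad z_{s,i}-z_{s,i+1}=0,$$

whenever these forms exist. This gives condition (a) of Lemma 1. If $i\le J$, the drivers already played do not occur in the test form of $(s,i,\ell)$, so its value is still $\ell(y)$. Condition (b) then follows from (3), which proves the claim.

These $R$ rounds lead from $\hat z(y)$ to $\hat z(y-e_s)$. We can thus follow the staircase, scaled by $n$, down to $\hat z(nq'')$ using only full rounds. We finish with $O(\eta/\epsilon)$ singletons. There are at most $\langle\omega,z^\epsilon\rangle/C$ full rounds, so $\tau(\theta)\le\tau_0+O(\eta)$. Since $\eta$ is arbitrary, $\tau(\theta)=\tau_0$.

**Suppose that $\tau(\theta)=\tau_0$.** Consider optimal schedules from $z^\epsilon$. A light round removes weight at most $C-1$. The number $L_\epsilon$ of light rounds therefore satisfies

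$$L_\epsilon\le CN(z^\epsilon)-\langle\omega,z^\epsilon\rangle=o(1/\epsilon).$$

For a gauge $x$, consider the quantity

$$z_x-\sum_{g:\,x\in S_g}z_g.\tag{5}$$

It is $O(1)$ initially, is preserved by full rounds, and changes by at most $1$ in a light round. So it is $o(1/\epsilon)$ uniformly along the schedule. In particular, for some $L'_\epsilon=o(1/\epsilon)$,

$$-L'_\epsilon\le\Delta_\phi(z)-o_\phi-\phi(z)\le L'_\epsilon\tag{6}$$

holds for all forms at all rounds.

Let $\phi$ be a link form. It is initially zero. By Lemma 1(a) and (6), a full round can lower it only if $\phi(z)\ge-L'_\epsilon$, and can raise it only if $\phi(z)<L'_\epsilon$. Its absolute value thus never exceeds $L'_\epsilon+L_\epsilon+1$.

Take a subsequential limit of the rescaled schedules. All link forms and all quantities (5) vanish on it. It can therefore be written $\mathcal Ly(t)$, where $y$ is a continuous nonincreasing path from $q(\theta)$ to $0$.

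Suppose that $y(t)\notin K_s$. By (3), there is $i\le J$ such that $\ell(y(t))<0$ for all $\ell\in\Lambda_{s,i}$. On a fixed neighborhood of $t$, and for small $\epsilon$ in the subsequence, (6) shows that all the corresponding test tokens sit on their negative gauges. By Lemma 1(b), the driver $(s,i)$ is then lowered only in light rounds. There are $o(1/\epsilon)$ of these, so $y_s$ is constant near $t$.

Thus $y$ is a descent, and $\theta\in Z$ by Proposition 2(ii). $\square$

## VI. Auction with one complementarity

### A. A complementary facet

Let $v_0$ be a valuation that is not substitutes, defined for supplies $m^0$. We use the following form of the facet criterion of Baldwin and Klemperer [8].

**Lemma 4.** *There exist categories $a\ne b$, bundles $\delta^+,\delta^-$, a rational price $\bar p$ and a rational $\rho\in(0,1]$ with the following properties.*

- *The vector $\nu=\delta^+-\delta^-$ satisfies $\nu_a,\nu_b\ge1$.*
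- *Every $p$ with $\|p-\bar p\|_\infty\le3\rho$ is positive.*
- *At such a price, the demand of $v_0$ is $\delta^+$ if $\langle\nu,p-\bar p\rangle<0$, is $\delta^-$ if $\langle\nu,p-\bar p\rangle>0$, and is a fixed one of these two bundles in the case of equality.*

*Proof.* There are prices $p\le\hat p$ outside $\mathcal T^{v_0}$, and a category $a$, such that $p_a=\hat p_a$ and $\mathcal D^{v_0}_a(\hat p)<\mathcal D^{v_0}_a(p)$. Translate both prices by a small generic positive vector. The segment between them is then positive, and it meets $\mathcal T^{v_0}$ only transversally, in relative interiors of facets.

At one of these crossings, the demand changes from $\delta^+$ to $\delta^-$ with $\nu_a\ge1$. The direction of crossing satisfies $\langle\nu,\hat p-p\rangle>0$, so $\nu_b\ge1$ for some $b\neq a$. Choose a positive rational $\bar p$ in the relative interior of this facet, and choose $\rho$ small. On the relative interior of the facet, all maximizers lie on the segment $[\delta^-,\delta^+]$, so the lexicographic rule selects a fixed endpoint. $\square$

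### B. Construction of the auction

Given $Z$, take the objects of Sections IV and V. Scale $q$ so that $|\mathcal Lq(\theta)|\le\rho$ for all $\theta$. Put

$$A=E+m^0_b+1,\qquad Q=\#G+1,\qquad V=\max_j\bar p_j+4.$$

The categories are the elements of $I$, two further categories $\mathrm{park}$ and $\mathrm{obj}$, and the categories of $v_0$. The latter are numbered last, in their original order. The supplies and the starting price $p(\theta)$ are as follows.

| Category | Supply | Starting price |
|---|---|---|
| $j\in I$ | $A+B\omega_j+\beta_j-1$ | $\bar p_b-(\mathcal Lq(\theta))_j$ |
| $\mathrm{park}$ | $E$ | $1$ |
| $\mathrm{obj}$ | $1$ | $\bar p_a-\rho$ |
| $a$ | $m^0_a+\delta^+_a+1$ | $\bar p_a-\rho$ |
| $b$ | $A\,\#I-1$ | $\bar p_b$ |
| other categories $j$ of $v_0$ | $m^0_j+E$ | $\bar p_j$ |

For a set $S$ of categories, a *bidder on $S$* has the unit-demand valuation $V\mathbb 1_{\delta(S)\ge1}$. While prices are below $V$, this bidder requests one item of the cheapest category in $S$. Ties go to the category numbered last. The opponents are:

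- one bidder with the extension of $v_0$;
- $\mu_\phi$ bidders on $\{\phi^+,\phi^-\}$, for each form $\phi$;
- $A$ bidders on $\{j,b\}$, for each $j\in I$;
- two bidders on $\{\mathrm{obj},a\}$, called the *twins*;
- $m^0_a$ bidders on $\{a\}$.

The player has valuation $w(l)=\alpha\mathbb 1_{l_{\mathrm{obj}}\ge1}$, with $\alpha$ chosen below. The first bid is $k=Ee_{\mathrm{park}}$.

The idea is as follows. The twins drive up the price of $\mathrm{obj}$ until the bidder $v_0$ switches to $\delta^-$. The player can bring this switch forward by making the price of $b$ rise, but that requires completing a schedule first.

We call *time* the number of completed rounds multiplied by $\epsilon$. Up to time $3\rho$, all prices are below $V$. The categories of $v_0$ other than $a$ and $b$ are never over-demanded, and Lemma 4 applies throughout this period.

Let $n_j$ be the number of rises of price $j$ so far, and put $z_j=z^\epsilon_j-n_j$ for $j\in I$. The current price of $j\in I$ is $\bar p_b-\epsilon(z_j-f_j)$, where $f_j\in[0,1)$ is constant during the auction. The bidders on $\{\phi^+,\phi^-\}$ therefore compare the integer $\Delta_\phi(z)$ with $f_{\phi^+}-f_{\phi^-}\in(-1,1)$. They behave as the token of $\phi$, for some offset $o_\phi\in\{0,1\}$. We define $N$ and $\tau(\theta)$ with these offsets.

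**Lemma 5.** *Up to time $3\rho$, and as long as the auction runs, every strategy satisfies at time $t$*

$$\epsilon n_b\le\frac{[t-\epsilon N(z^\epsilon)]_+}{Q}+\epsilon.\tag{7}$$

*Some strategy attains equality up to $O(\epsilon)$, while bidding exactly $E$ items in each round, all in $I\cup\{\mathrm{park}\}$.*

*Proof.* The $A$ bidders on $\{j,b\}$ request $j$ if $z_j+n_b\ge1$, and request $b$ otherwise. In the first case, price $j$ rises exactly when the player bids at least

$$m_j+1-A-\lambda_j(z)=c_j(z)$$

items of $j$, and $1\le c_j(z)\le m_j$. In the second case, the required bid is $A+c_j(z)>E$, which is forbidden.

Hence $z_j+n_b\ge0$ at all times. The categories of $I$ that rise in a round form an affordable subset of $\{j:z_j+n_b\ge1\}$. Conversely, a player with eligibility $E$ can raise any such subset, and keep this eligibility by bidding the remainder on $\mathrm{park}$.

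If all $\#I$ groups of $A$ bidders request $b$, then $b$ is over-demanded. Otherwise its total demand is at most $A(\#I-1)+m^0_b+E=m_b$. Thus price $b$ rises exactly when $z_j+n_b=0$ for all $j\in I$, and no category of $I$ rises in such a round.

The first rise of $b$ is therefore preceded by a schedule from $z^\epsilon$ to $0$. Between two consecutive rises of $b$, every category of $I$ must rise exactly once. This takes at least $\#G$ rounds, since an affordable set contains at most one driver. This proves (7).

To attain the bound, the player follows an optimal schedule after the first bid. It remains to partition $I$ into $\#G$ light sets. For two drivers $g_1\ne g_2$, take $\{g_1,x_*\}$, the set $\{g_2\}\cup(X\setminus\{x_*\})$, and the other drivers as singletons. The first set is light because it is a proper subset of $\{g_1\}\cup S_{g_1}$. The second is light because $\omega(X\setminus\{x_*\})<\omega_{x_*}\le\omega(S_{g_2})$. $\square$

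### C. Main result on the limit value

**Theorem 4.** *Let $v_0$ be a rational valuation that is not ordinary substitutes, and let $Z\subseteq[0,1]^r$ be effectively closed. There exist an SCA with rational valuations, a first bid $k$, and an injective rational affine map $p:[0,1]^r\to\mathbb R^M_{>0}$ such that:*

*(i) one opponent has an extension of $v_0$, while all other opponents and the player have unit demand;*

*(ii) $W_0(k,p(\theta))$ exists for every $\theta\in[0,1]^r$;*

*(iii) $W_0(k,p(\theta))\le1$, with equality if and only if $\theta\in Z$.*

*Proof.* We use the auction above, which satisfies (i). For $0\le\tau\le\rho$, consider the function

$$\Psi_\tau(y)=\nu_a(y-\rho)+\frac{\nu_b}{Q}\,[2y-\tau]_+ .$$

It is continuous and increasing, with slope at least $1$. Its unique zero is

$$y^*(\tau)=\frac{Q\nu_a\rho+\nu_b\tau}{Q\nu_a+2\nu_b}\in(0,\rho).$$

Set $\alpha=1+\bar p_a-\rho+y^*(\tau_0)$, which does not depend on $\theta$. Fix $\theta$, and write $\tau=\tau(\theta)$; by Proposition 3, $\tau\le\rho$. We prove that

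$$W_0(k,p(\theta))=\alpha-\big(\bar p_a-\rho+y^*(\tau)\big)=1-\frac{\nu_b}{Q\nu_a+2\nu_b}\,(\tau-\tau_0).\tag{8}$$

By Proposition 3, this gives (ii) and (iii). Note that the quantity in (8) is positive, since $y^*(\tau)<1$.

By Lemma 4, the demand of $v_0$ up to time $3\rho$ is determined by the sign of the nondecreasing quantity

$$\Phi=\nu_a(\epsilon n_a-\rho)+\nu_b\,\epsilon n_b .$$

Initially this demand is $\delta^+$. We call *switching time* the first time at which it is $\delta^-$.

**Upper bound on the value.** Consider any strategy. The twins request $\mathrm{obj}$ if $n_{\mathrm{obj}}<n_a$, and request $a$ otherwise. The price of $\mathrm{obj}$ rises exactly when they request it, because the player can bid at most one item there. Hence $n_{\mathrm{obj}}\le n_a$.

Before the switching time, if the twins request $a$, its total demand is at least $m^0_a+\delta^+_a+2>m_a$. So every round before the switching time raises $a$ or $\mathrm{obj}$. In particular the auction cannot stop, and $\epsilon n_a\ge t/2$ at each time $t$ up to the switching time. Since $\Phi>0$ when $\epsilon n_a>\rho$, the switching time is at most $2\rho+\epsilon$.

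Let $t$ be the switching time, and let $y=\epsilon n_a\ge t/2$ at that time. By (7) and Lemma 3,

$$0\le\Phi\le\Psi_\tau(y)+o(1),$$

uniformly over strategies. Therefore $y\ge y^*(\tau)-o(1)$. Prices never decrease, so the final price of $a$ is at least $\bar p_a-\rho+y^*(\tau)-o(1)$.

Whenever the auction ends, even after time $3\rho$, the twins are not requesting $\mathrm{obj}$. The final prices thus satisfy $p_{\mathrm{obj}}\ge\min(V,p_a)$. The player's payoff is at most $[\alpha-p_{\mathrm{obj}}]_+$. Hence $\limsup_{\epsilon\to0}W_\epsilon(k,p(\theta))$ is at most the quantity in (8).

**Lower bound on the value.** Let the player follow the strategy of Lemma 5 until the switching time. The prices of $a$ and $\mathrm{obj}$ then rise alternately, so $\epsilon n_a=t/2+O(\epsilon)$ and $n_a-n_{\mathrm{obj}}\in\{0,1\}$. Consequently $\Phi=\Psi_\tau(t/2)+o(1)$, and the switching time is $2y^*(\tau)+o(1)$.

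From then on, the player bids $e_{\mathrm{obj}}$. No category of $I$ rises any more. The demand for $a$ is at most $m^0_a+\delta^-_a+2\le m_a$, so $a$ does not rise either. Each of $b$ and $\mathrm{obj}$ rises at most once more, and the auction stops within two rounds. The player obtains $\mathrm{obj}$ at the price $\bar p_a-\rho+y^*(\tau)+o(1)$. This proves (8). $\square$

### D. Undecidability and maximality of substitutes

**Corollary 5.** *For every rational valuation $v_0$ that is not substitutes, there exist a fixed auction as in Theorem 4(i), a fixed first bid $k$, and a rational segment of starting prices on which $W_0(k,\cdot)$ exists, such that:*

*(i) $W_0(k,\cdot)$ is not semilinear on this segment, nor definable in any o-minimal expansion of $(\mathbb R,<,+)$;*

*(ii) no algorithm decides, given a rational point $p$ of the segment, whether $W_0(k,p)\ge1$.*

*Proof.* Apply Theorem 4 with $r=1$ and

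$$Z=\{0\}\cup\{2^{-n}:\text{the $n$-th Turing machine does not halt on the empty input}\}.$$

This set is effectively closed: enumerate the open gaps between consecutive points $2^{-n}$, and add a small interval around $2^{-n}$ when the $n$-th machine halts. The set $Z$ is infinite and contains no interval, so it is not definable in any o-minimal structure [18]. This proves (i). For (ii), an algorithm applied to the prices $p(2^{-n})$ would solve the halting problem. $\square$

**Corollary 6.** *Let $\mathcal C$ be a class of rational valuations that contains all unit-demand valuations and is closed under extension. Consider the SCAs, with any numbers of categories and opponents, in which all opponents have valuations in $\mathcal C$. The following are equivalent.*

*(a) Every valuation in $\mathcal C$ is ordinary substitutes.*

*(b) For every such auction and every first bid $k$, the limit value $W_0(k,\cdot)$ exists and is semilinear.*

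*(c) Some algorithm decides whether $W_0(k,p)\ge1$, given such an auction, a first bid $k$, and a rational price $p$ at which the limit exists.*

*Proof.* By Theorem 1, (a) implies (b) and (c). If (a) fails, apply Corollary 5 to a valuation of $\mathcal C$ that is not substitutes. Then both (b) and (c) fail. $\square$

## VII. Conclusion

We determined when the limit value of a multi-bidder SCA is guaranteed to be piecewise linear for every first bid. Among classes of rational valuations that contain unit demand and are closed under extension, this happens exactly for classes of ordinary substitutes. A single bidder who wants two items only as a pair, placed among unit-demand bidders, already allows any effectively closed set to appear as a level set of the value on an affine family of prices. The exact, increment-independent computation proposed in [1] therefore cannot be extended to any larger class of this kind.

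Our construction has four restrictions. It uses many categories and opponents, it uses groups of identical bidders, it relies on a binding eligibility cap, and its undecidability statement concerns an exact threshold. It remains open whether the limit value is piecewise linear for few categories, for generic valuations, or when the first bid is unrestricted. It also remains open whether the limit value can be approximated to any prescribed accuracy.

## References

[1] J. Zeroual, M. Akian, A. Bechler, M. Chardy, and S. Gaubert, "Dynamics of multidimensional Simple Clock Auctions," arXiv:2512.10614, 2025.

[2] J. Zeroual, M. Akian, A. Bechler, M. Chardy, and S. Gaubert, "Optimal strategy against straightforward bidding in clock auctions," arXiv:2512.09788, 2025.

[3] P. Milgrom, "Putting auction theory to work: The simultaneous ascending auction," *J. Political Economy*, vol. 108, 2000.

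[4] M. Xiao and Z. Yuan, "License complementarity and package bidding: U.S. spectrum auctions," working paper, 2019.

[5] A. S. Kelso and V. P. Crawford, "Job matching, coalition formation, and gross substitutes," *Econometrica*, vol. 50, 1982.

[6] F. Gul and E. Stacchetti, "Walrasian equilibrium with gross substitutes," *J. Economic Theory*, vol. 87, 1999.

[7] P. Milgrom and B. Strulovici, "Substitute goods, auctions, and equilibrium," *J. Economic Theory*, vol. 144, 2009.

[8] E. Baldwin and P. Klemperer, "Understanding preferences: 'Demand types', and the existence of equilibrium with indivisibilities," *Econometrica*, vol. 87, 2019.

[9] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[10] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, 1994.

[11] E. Asarin, O. Maler, and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoretical Computer Science*, vol. 138, 1995.

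[12] E. Asarin and O. Maler, "Achilles and the Tortoise climbing up the arithmetical hierarchy," *J. Computer and System Sciences*, vol. 57, 1998.

[13] O. Bournez, "Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy," *Theoretical Computer Science*, vol. 210, 1999.

[14] L. Daviaud, P. Guillon, and G. Merlet, "Comparison of max-plus automata and joint spectral radius of tropical matrices," in *Proc. MFCS*, 2017.

[15] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.

[16] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.

[17] V. C. Barbosa and E. Gafni, "Concurrency in heavily loaded neighborhood-constrained systems," *ACM Trans. Programming Languages and Systems*, vol. 11, 1989.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
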